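# The Price of an Unknown Horizon for Learning the Core of a Housing Market

Claude

*Autonomous unpublished manuscript*

## Abstract

In a housing market each agent owns one good, and any group of agents may leave to trade among themselves. Existing bandit algorithms learn a core allocation with regret governed by the smallest preference gap, so they give no guarantee under ties. We study a gap-free objective, *coalition regret*: the largest cumulative gain that all members of some coalition could have obtained from their own goods. With $N\ge5$ agents and a known horizon $T\ge N$, its minimax expected value is $\tilde\Theta(N^{1/3}T^{2/3})$. Our main result is that, when the horizon is unknown, the optimal exponent of $T$ is $1-2^{-\Theta(N)}$. We give a centralized anytime algorithm with expected regret at most $6T^{1-3^{-N-1}}$ in every market. Conversely, no anytime algorithm attains an exponent below $1-25\cdot2^{-N/1000}$ uniformly over markets, however its constant depends on $N$.

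## 1 Introduction

The housing market of Shapley and Scarf (1974) is the basic model of exchange without money. Its central solution concept is the core: no group should be able to make all its members better off by withdrawing with their own houses. When preferences are known, the Top Trading Cycle (TTC) algorithm finds a core allocation.

Lin (2025) introduced a bandit version in which agents (players) learn the values of houses (arms) from noisy rewards. That work compares each player's reward with her TTC reward. It proves regret $O(N\log T/\Delta_{\min}^2)$ for a known horizon and $O(N^2\log T/\Delta_{\min}^2)$ for an unknown one, where $\Delta_{\min}$ is the smallest preference gap. It leaves open what can be guaranteed when gaps vanish.

The TTC benchmark cannot be met in that regime. If player 1 cannot tell arms 2 and 3 apart, and both owners want only arm 1, then no learner can tell which owner is entitled to it. The purpose of the core still makes sense, however: no coalition should look back and find that all its members would have done substantially better alone. We call the size of this gain the *coalition regret*.

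Coalition regret is not a sum over rounds. The core is not convex, so a history made of two stable phases can be blocked. A platform that corrects its estimates may therefore be unable to switch directly to the new TTC outcome, and the usual analysis of the doubling trick fails. We determine the cost of this obstacle. Our contributions are the following.

- We give a centralized anytime algorithm with expected coalition regret at most $6T^{1-3^{-N-1}}$ in every market, with or without ties (Theorem 1). It moves between TTC outcomes along a chain of at most $3^N$ mutually compatible steps.

- We prove that an anytime guarantee $c_NT^{1-\gamma}$, uniform over $N$-player markets, requires $\gamma\le25\cdot2^{-N/1000}$ (Theorem 2). The optimal anytime exponent is therefore $1-2^{-\Theta(N)}$.

- For a known horizon $T\ge N\ge5$, we show that the minimax regret is $\tilde\Theta(N^{1/3}T^{2/3})$ (Theorem 4).

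- Among anytime bounds of the form $\mathrm{poly}(N)+O(f(T))$, the rate $f(T)=T/\ln T$ is attainable and $f(T)=T/(\ln T)^{212}$ is not (Theorem 5).

- If coalitions compare expected rewards instead of the realized history, then accuracy $\frac12(8N)^{-210}$ per round requires $2^{\Omega(N)}$ rounds in the worst case, even with a known horizon (Theorem 3).

All lower bounds are minimax statements, so the hard market may depend on $T$. We have not optimized constants: Theorem 2 separates the anytime exponent from $2/3$ only when $N$ exceeds about $6300$.

## 2 Related Work

**Bandit Learning in Matching Markets.** Liu, Mania and Jordan (2020) observed that small gaps force linear individual regret in two-sided markets. Lin et al. (2025) respond by guaranteeing a logarithmic fraction of each worker's best stable utility, and Lin et al. (2026) extend approximation regret to contextual markets. Jagadeesan et al. (2021) and Basu (2025) add up a measure of instability over rounds. Our objective instead tests the cumulative allocation. We know of no earlier minimax analysis of it for housing markets.

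**Unknown Horizons and Approachability.** For ordinary regret, doubling preserves polynomial rates (Besson and Kaufmann 2018). For two experts, the exact cost of an unknown horizon is a constant factor (Harvey et al. 2020). The closest antecedent of our separation is the distinction between approachability and weak approachability: a non-convex set may be reachable at a given date, yet not at all late dates (Blackwell 1956; Vieille 1992). Fournier et al. (2017) study approachability when the running average must remain in a given region. In our problem there is no opponent, and the target set is unknown.

**Structure of the Core.** Testing core membership by acyclicity of the envy graph is standard; see Schlotter, Biró and Fleiner (2021), who also prove hardness results for the core. The exchange step in our upper bound is a half-integral relative of fractional TTC (Yu and Zhang 2020). Our lower bound borrows two ideas: replicating agents to shrink the core (Debreu and Scarf 1963), and composing tent maps to force many linear pieces (Telgarsky 2016).

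## 3 Problem Setting

There are $N\ge2$ players and $N$ arms, and player $i$ owns arm $i$. The unknown utility matrix is $U\in[0,1]^{N\times N}$, with ties allowed. In each round every player proposes to an arm or abstains. A player $i$ who is alone on arm $j$ receives an independent 1-subgaussian reward with mean $U(i,j)$. All other players receive zero. Let $W_i(T)$ be the sum of the means of the rewards received by $i$ in the first $T$ rounds.

A policy may be randomized and may pool all observations, so our lower bounds also cover decentralized policies. It is *anytime* if it does not use $T$. A market is *Gaussian* if its rewards are Gaussian with variance one. A *matching* is a bijection from players to arms, and $\|\cdot\|$ denotes the largest absolute entry.

**Definition 1 (Coalition Regret).** The *instability* of a utility vector $u$ is
$$\iota_U(u)=\max_{S,\sigma}\ \min_{i\in S}\big(U(i,\sigma(i))-u_i\big)^+,$$
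where $S$ ranges over nonempty coalitions and $\sigma$ over permutations of $S$. The *coalition regret* is
$$\mathrm{Reg}(T)=T\,\iota_U\big(W(T)/T\big).$$

Thus $\mathrm{Reg}(T)=0$ exactly when no coalition has a trade that all its members strictly prefer to their time-averaged allocation. We seek bounds on $\mathbb E\,\mathrm{Reg}(T)$ that are uniform in $U$.

For an order $\pi$ of the players and a real matrix $V$, let
$$b_i^V(\pi)=\max\{V(i,j): j=i\text{ or }j\text{ follows }i\text{ in }\pi\}.$$

**Lemma 1 (Order Certificate).** $\iota_U(u)=\min_\pi\max_i\,(b_i^U(\pi)-u_i)^+$.

*Proof.* For any $\pi$, the first member $i$ of a coalition gains at most $b_i^U(\pi)-u_i$. Conversely, draw an edge $i\to j$ when $U(i,j)-u_i>\iota_U(u)$. This graph has no cycle or loop, so in some order all its edges point backward. ∎

The same argument shows that letting a coalition alternate between several trades would not change Definition 1.

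A matching $\mu$ *$\tau$-supports* $\pi$ under $V$ if $V(i,\mu(i))\ge b_i^V(\pi)-\tau$ for all $i$. Suppose that all but $m$ of the first $T$ rounds use matchings that $\tau$-support one common order under $V$. Then Lemma 1 gives
$$\mathrm{Reg}(T)\le m+T\big(\tau+2\|V-U\|\big).\tag{1}$$

**Offline Top Trading Cycles.** Given $V$, every remaining player points to a best remaining arm, with ties broken arbitrarily. One cycle trades and leaves, and the step is repeated. The resulting matching $0$-supports the order in which the players leave, with any order inside a cycle. We call this a *TTC order*.

If $\mu^*$ is a TTC matching of $U$, Lemma 1 therefore gives
$$\mathrm{Reg}(T)\le\max_i\big(T\,U(i,\mu^*(i))-W_i(T)\big)^+.$$
On each history, coalition regret is thus a relaxation of the individual core regret of Lin (2025).

## 4 Centralized Anytime Algorithm

By (1), two matchings can be mixed safely if they support a common order. Our algorithm passes from an old TTC outcome to a new one through a sequence of such pairs.

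**Definition 2 (Chain).** A *$(V,\tau)$-chain* is a sequence of orders in which every two consecutive orders are $\tau$-supported under $V$ by a common matching.

Lemma 2 below supplies the chains that the algorithm needs. Put
$$L=3^N,\qquad \delta_k=2^{-2^k},\qquad b=N\lceil2\ln(2N^2)\rceil,\qquad n_k=b\,\delta_k^{-4}.$$
The *clock* is the number of rounds played so far. Round-robin exploration cycles through the $N$ cyclic shifts of the endowment.

> **Algorithm 1: Anytime Chained TTC**
>
> Set $V_0\equiv1/2$, and let $\pi_0$ be a TTC order of $V_0$. For epochs $k=0,1,\dots$:
>
> 1. Explore round-robin for $n_k$ rounds. Let $V_{k+1}$ be the empirical means from these rounds, and put $\tau_k=2\|V_{k+1}-V_k\|$.
> 2. Run TTC on $V_{k+1}$, obtaining an order $\pi_{k+1}$ and a matching $\nu_{L+1}$.
> 3. Find a $(V_{k+1},\tau_k)$-chain $\pi_k=\sigma_0,\dots,\sigma_L=\pi_{k+1}$, repeating the last order if necessary. For $1\le s\le L$, let $\nu_s$ be a matching that $\tau_k$-supports $\sigma_{s-1}$ and $\sigma_s$.
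> 4. For $s=1,\dots,L$, play $\nu_s$ until the clock has been multiplied by $1/\delta_k$. This is block $s$.
> 5. Play $\nu_{L+1}$ until the clock has been multiplied by $1/\delta_{k+1}$. This is block $L+1$.

Each block is long enough that, at any time, only the current and previous blocks carry appreciable weight.

### 4.1 Theoretical Analysis

**Theorem 1.** In every market and for every $T\ge1$, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Reg}(T)\le6\,T^{1-3^{-N-1}}.$$

*Proof.* Let $t_k$ be the clock at the start of epoch $k$. These times are deterministic, with $t_0=0$ and $t_{k+1}=(t_k+n_k)\delta_k^{-L-2}$. For $k\ge1$,
$$t_k\ge n_{k-1}\delta_{k-1}^{-L-2}=b\,\delta_k^{-(L+6)/2}\ge n_k/\delta_k.$$
Hence $t_{k+1}\le t_k\delta_k^{-L-3}$ for $k\ge1$. Since $t_1=b\,2^{L+6}\le2^{2L+6}$, induction gives
$$t_{k+1}\le\delta_k^{-2L-6}\le\delta_k^{-3L}\qquad(k\ge0).\tag{2}$$

Let $T$ lie in epoch $k$. We claim that $\mathbb E\,\mathrm{Reg}(T)\le6\delta_kT$. This is trivial for $k=0$, so let $k\ge1$.

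Call the last block of the previous epoch block $0$, and its matching $\nu_0$. This matching $0$-supports $\pi_k$ under $V_k$, so it $\tau_k$-supports $\pi_k$ under $V_{k+1}$. Consequently, for $1\le s\le L+1$, both $\nu_{s-1}$ and $\nu_s$ $\tau_k$-support $\sigma_{s-1}$ under $V_{k+1}$.

Suppose $T$ is in block $s$, taking $s=1$ if $T$ is in the exploration stage. At most $\delta_kT$ rounds precede block $s-1$. The exploration stage contributes at most $n_k\le\delta_kT$ further rounds. With $e_k=\|V_k-U\|$, inequality (1) gives
$$\mathrm{Reg}(T)\le T\,(2\delta_k+2e_k+4e_{k+1}).$$
Lemma 7 gives $\mathbb Ee_k\le\delta_k$ and $\mathbb Ee_{k+1}\le\delta_k^2$, which proves the claim. Finally, (2) gives $\delta_k\le T^{-1/(3L)}$. ∎

The following lemma shows that Step 3 can always be carried out. It is proved in Appendix A.

**Lemma 2 (Short Chains).** Let $\pi$ and $\pi'$ be TTC orders of real matrices $V$ and $V'$. There is a $(V',2\|V-V'\|)$-chain from $\pi$ to $\pi'$ with at most $3^N$ orders.

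## 5 Regret Lower Bound

We construct markets in which every chain between two particular outcomes is exponentially long. We then show that a low-regret learner must traverse such a chain.

**Folding Markets.** Fix $n\ge1$, $K=26$ and $\Lambda=8K+2=210$. Players, and the arms they own, are grouped into *types*. The types $G,I_1,\dots,I_{n+1}$ have $4K$ members each. Every stage $s\in[n]$ has its own fifteen further types
$$A,\ Z,\ B,\ B',\ C,\ D_1,\dots,D_5,\ P_1,\dots,P_5,$$
with $K$ members each. Members of a type are numbered from $1$.

The *upstream* of $I_1$ is $G$. The upstream of $I_{s+1}$ consists of $P_1,\dots,P_5$ of stage $s$. The types of stage $s$ have the following lists, best first, where $D_6=C$.

| Type | List |
|---|---|
| $I_s$ | its upstream types, $A$, $Z$, $B$ |
| $A$ | $I_s$, $C$ |
| $Z$ | $I_s$ |
| $B$ | $I_s$, $B'$ |
| $B'$ | $B$, $C$ |
| $C$ | $A$, $B'$, $D_1$ |
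| $D_k$ | $D_{k+1}$, $P_k$ |
| $P_k$ | $D_k$, $I_{s+1}$ |

The type $I_{n+1}$ lists only its upstream types. This uses $494n+208$ players. For larger $N$, add players who have empty lists and appear on no list.

A player outside $G$ ranks the listed arms strictly, first by type and then by increasing number within the type. Her own arm comes next, and all other arms are tied last. She has at most $\Lambda$ indifference classes. For a parameter $\eta\in(0,1)$, her utility for the $\ell$-th best class is $(1-\eta^{\Lambda-\ell})/2$.

A player in $G$ has utility $1/2$ for each arm of $I_1$, utility $1/2+\theta$ for her own arm, and utility $0$ otherwise. Call the resulting matrix $U_\theta$. In this section and Appendix B, "supports" and "chain" refer to $U_0$ with $\tau=0$. These notions do not depend on $\eta$.

For a lottery over matchings, let $f(S,S')$ be the expected number of players in $S$ holding arms of $S'$. Define
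$$r_s=4K-f(I_s,\text{upstream of }I_s).$$
This is an affine function of the lottery. Call $r_s$ *low* if $r_s=0$, and *high* if $r_s>3K$. Each stage acts on this quantity like a tent map.

**Lemma 3 (Folding).** Consider a lottery whose matchings all support one order, and let $s\in[n]$.

1. If $r_s$ is low or high, then $r_{s+1}$ is high.
2. If $K<r_s<2K$, then $r_{s+1}$ is low.

**Lemma 4 (Long Chains).** Suppose the first order of a chain is supported by a matching with $r_1=0$, and the last by a matching with $r_1=4K$. Then the chain has at least $2^n$ orders.

The next lemma turns small instability into exact support.

**Lemma 5 (Rounding).** Let $\eta\le1/(8N)$ and $|\theta|\le\eta/4$. Let $\lambda$ be a lottery whose expected utilities have instability $\iota\le\eta^\Lambda/2$ under $U_\theta$. There is an order $\pi$ with the following properties.

1. A matching drawn from $\lambda$ fails to support $\pi$ with probability at most $2N\eta$.
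2. If also $\theta\ne0$ and $\iota\le|\theta|/(8K)$, then some matching supporting $\pi$ has $r_1=4K$ when $\theta>0$, and $r_1=0$ when $\theta<0$.

These three lemmas are proved in Appendix B. To apply them to a policy, we complete the successful pairs of each round to a matching by a fixed rule. Utilities are nonnegative, so this cannot increase instability.

For an anytime policy, let $\rho(t)$ be the supremum of $\mathbb E\,\mathrm{Reg}(t)/t$ over Gaussian markets with $N$ players.

**Lemma 6 (Regret Trade-off).** Let $N\ge494n+208$. Let $M\ge2$, $t_0\ge(NM)^2$ and $J\ge0$ be integers with $2J+2<2^n$, and put $t_s=t_0M^s$. Every anytime policy satisfies
$$2(8NM)^\Lambda\sum_{s=0}^J\rho(t_s)+400K\sqrt{t_0}\,\rho(t_J)\ge\frac14.\tag{3}$$

*Proof.* Put $\eta=1/(8NM)$ and $\Delta=1/(50\sqrt{t_0})\le\eta/4$. Call a sequence of $t_J$ matchings *good* for $U_{\pm\Delta}$ if, in that market, its running average has instability at most $\eta^\Lambda/2$ at every $t_s$, and at most $\Delta/(8K)$ at $t_J$.

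Suppose (3) fails. By Markov's inequality, in each of the two markets the policy produces a good sequence with probability greater than $3/4$. By Lemma 8, the two laws of the first $t_0$ rounds have total variation distance at most $\sqrt{4Kt_0\Delta^2}<1/4$. Hence some sequence of $t_0$ matchings extends both to a good sequence for $U_{-\Delta}$ and to a good sequence for $U_{\Delta}$.

Apply Lemma 5 to the running averages of these two sequences at each $t_s$, obtaining orders $\pi_s^-$ and $\pi_s^+$. Among the first $t_s$ matchings of the corresponding sequence, at most $t_s/(4M)$ fail to support $\pi_s^\pm$. For $s<J$, at most $t_{s+1}/(4M)=t_s/4$ of them fail to support $\pi_{s+1}^\pm$. Some matching therefore supports both orders. Likewise, one of the first $t_0$ matchings supports both $\pi_0^-$ and $\pi_0^+$. Thus
$$\pi_J^-,\dots,\pi_0^-,\pi_0^+,\dots,\pi_J^+$$
is a chain. By Lemma 5(2), it meets the hypothesis of Lemma 4. It has only $2J+2<2^n$ orders, a contradiction. ∎

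**Theorem 2.** Fix $N$, $\gamma\in(0,1]$ and $c<\infty$. Suppose an anytime policy satisfies $\mathbb E\,\mathrm{Reg}(T)\le cT^{1-\gamma}$ for all $T$ and all Gaussian markets with $N$ players and strict preferences. Then
$$\gamma\le25\cdot2^{-N/1000}.$$

*Proof.* For fixed $T$, expected regret is continuous in $U$, by Definition 1 and Lemma 8. Strict matrices are dense, so $\rho(t)\le ct^{-\gamma}$ for all $t$.

The claim is trivial for $N<702$. Otherwise put
$$n=\Big\lfloor\frac{N-208}{494}\Big\rfloor,\qquad p=\Big\lfloor\frac\Lambda\gamma\Big\rfloor+1,\qquad J=\Big\lceil\frac p{2\gamma}\Big\rceil,\qquad t_0=M^p.$$
As $M\to\infty$, the two terms in (3) are $O(M^{\Lambda-p\gamma})$ and $O(M^{p/2-\gamma(p+J)})$. Both tend to zero, so Lemma 6 forces
$$2^n\le2J+2\le\frac p\gamma+4\le\frac{215}{\gamma^2}.$$
Since $n\ge(N-702)/494$, we obtain $\gamma\le\sqrt{215}\cdot2^{(702-N)/988}\le25\cdot2^{-N/1000}$. ∎

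**Corollary 1.** Let $\gamma_N$ be the supremum of the $\gamma\in[0,1]$ for which some anytime policy has expected coalition regret $O(T^{1-\gamma})$ uniformly over $N$-player markets. Then
$$3^{-N-1}\le\gamma_N\le25\cdot2^{-N/1000}.$$

One could instead take expectations before testing for a blocking coalition, which gives the *ex ante* regret
$$\overline{\mathrm{Reg}}(T)=T\,\iota_U\big(\mathbb EW(T)/T\big).$$
For this objective, even a known horizon does not allow a bound $\mathrm{poly}(N)\,T^\alpha$ with a fixed $\alpha<1$.

**Theorem 3.** Let $n\ge2$, $N\ge494n+208$ and $T\le4^n$. For every policy, which may depend on $T$, some Gaussian market has $\overline{\mathrm{Reg}}(T)>\frac12(8N)^{-210}\,T$.

*Proof.* Suppose not. Put $\eta=1/(8N)$ and $\Delta=4K\eta^\Lambda\le\eta/4$. Take $2^n-1$ equally spaced values of $\theta$ from $-\Delta$ to $\Delta$. Their spacing is $h\le4\Delta2^{-n}$.

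Let $\lambda_\theta$ be the law, under $U_\theta$, of the completed matching in a uniformly random round. Its instability is at most $\eta^\Lambda/2=\Delta/(8K)$. Lemma 5 gives an order $\pi_\theta$ that is supported with $\lambda_\theta$-probability at least $3/4$.

By Lemma 8, neighboring laws have total variation distance at most $h\sqrt{KT}\le4\Delta\sqrt K<1/2$. Neighboring orders therefore share a supporting matching. The orders $\pi_\theta$ form a chain with $2^n-1$ members, contradicting Lemma 5(2) and Lemma 4. ∎

## 6 Explore-then-Commit Algorithms

When $T$ is known, the platform can finish learning before its history carries much weight.

**Theorem 4.** For $T\ge N\ge5$, the minimax expected coalition regret over policies that know $T$ is $O((N\ln N)^{1/3}T^{2/3})$ and $\Omega(N^{1/3}T^{2/3})$.

*Proof.* For the upper bound, sample every pair $m$ times by round-robin, and then play a TTC matching of the empirical means. By (1) and Lemma 7,
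$$\mathbb E\,\mathrm{Reg}(T)\le Nm+2T\sqrt{2\ln(2N^2)/m}.$$
Take $m=\lceil(T/N)^{2/3}(\ln(2N^2))^{1/3}\rceil$.

For the lower bound, put $q=N-2$, $t=\lfloor q^{1/3}T^{2/3}\rfloor$ and $\Delta=\frac16\sqrt{q/t}$. Name the players $g,z,x_1,\dots,x_q$. In market $0$, every $x_k$ has utility $1$ for arms $g$ and $z$, and all other utilities are zero. Market $k$ differs only in that $g$ and $z$ both have utility $\Delta$ for arm $x_k$. Rewards are Gaussian.

Let $Y_k$ count the rounds among the first $t$ in which $x_k$ holds neither $g$ nor $z$. In market $k$ we have $W_g(T)+W_z(T)\le\Delta T$. One of these two players would therefore gain at least $\Delta T/2\ge t/12$ from a permanent swap with $x_k$, while $x_k$ would gain at least $Y_k$. Hence $\mathrm{Reg}(T)\ge Y_k/12$ in market $k$.

At most two of the $x_k$ are served in each round, so the average over $k$ of $\mathbb E_0Y_k$ is at least $t/3$. Players $g$ and $z$ draw at most $2t$ samples in the first $t$ rounds. By Lemma 8 and concavity, the average total variation distance between markets $0$ and $k$ on these rounds is at most $\sqrt{\Delta^2t/(2q)}<1/6$. Some $k$ thus has $\mathbb E_kY_k\ge t/6$, and its expected regret is at least $t/72$. ∎

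Without the horizon, restarting at random times makes it unlikely that $T$ falls soon after a switch. This saves a logarithmic factor in markets of every size.

> **Algorithm 2: Randomly Restarted TTC**
>
> Draw $\xi$ uniformly from $[0,1)$, and put $s_k=\lceil\exp(2^{k+\xi})\rceil$ for $k\ge0$. Play the endowment before round $s_0$. Starting in round $s_k$, sample every pair $\lceil s_k/N\rceil$ times by round-robin, and then play a TTC matching of these empirical means. Restart in round $s_{k+1}$, even if exploration is unfinished.

**Theorem 5.**

1. Algorithm 2 has $\mathbb E\,\mathrm{Reg}(T)=O(N^3+T/\ln T)$ in every market and for all $T\ge2$, with an absolute constant.
2. There is no constant $c$ such that, for every $N$, some anytime policy has $\mathbb E\,\mathrm{Reg}(T)\le c\,(N^c+T/(\ln T)^{212})$ in all $N$-player markets and for all $T\ge2$.

*Proof.* (1) Since $\mathrm{Reg}(T)\le T$, assume $T\ge N^3\ge8$. Let $x$ be the largest of the numbers $\exp(2^{k+\xi})$ that is at most $T$. Then $x=T^{2^{-\zeta}}$ with $\zeta$ uniform on $[0,1)$. Thus $\sqrt T\le x\le T^{1-\zeta/2}$, and $\mathbb Ex\le2T/\ln T$.

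The exploration stage of the current restart ends by round $2x+N$. Conditioning on $\xi$ and applying (1) and Lemma 7 gives
$$\mathbb E\,\mathrm{Reg}(T)\le\frac{4T}{\ln T}+N+2T^{3/4}\sqrt{2N\ln(2N^2)}.$$
Because $N\le T^{1/3}$, this is $O(T/\ln T)$.

(2) Suppose $c$ exists. Apply Lemma 6 with $N=494n+208$, $M=2$, $t_0=2^n$ and $J=2^{n-2}$, for large $n$. The assumed guarantee gives $\sum_s\rho(t_s)=O(n^{-211})$, so the first term of (3) is $O(1/n)$. The second is $O(2^{n/2}J^{-212})$. Both tend to zero, a contradiction. ∎

## 7 Conclusion and Discussion

Every housing market, with or without ties, can be learned so that no coalition has linear regret. Under this objective the horizon matters greatly. The optimal exponent is $2/3$ when the horizon is known and $N\ge5$, and $1-2^{-\Theta(N)}$ when it is not. Several questions remain.

**Small Markets.** Our construction uses $494$ players per fold. We do not know the smallest $N$ for which the anytime exponent exceeds $2/3$, or the base of the exponential in Corollary 1.

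**Restricted Preferences.** Lemma 4 exploits players who rank many similar arms in the same way. On preference domains with shorter chains, the method of Algorithm 1 may give much better exponents.

**Decentralization and Incentives.** Our algorithms assume a platform that receives truthful observations. Whether the same rates can be reached with strategic players is open.

## Appendix A. Proof of the Chain Upper Bound (Lemma 2)

Put $\tau=2\|V-V'\|$. For a set $R$ of players and $i\in R$, say that arm $j$ *satisfies $i$ in $R$* if
$$V'(i,j)\ge\max_{k\in R}V'(i,k)-\tau.$$
Satisfaction is preserved when $R$ shrinks.

A *prefix* $\alpha$ is a sequence of distinct players, and $R(\alpha)$ is the set of remaining players. A matching is *$\alpha$-admissible* if:

- each player of $\alpha$ is satisfied in the set that remained just before she was listed; and
- each player of $R(\alpha)$ holds her own arm or is satisfied in $R(\alpha)$.

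Admissibility is a condition on each player–arm pair separately. For a complete order, it is the same as $\tau$-support under $V'$.

We define *valid* prefixes recursively. The empty prefix is valid. The prefix $\alpha u$ is valid if $\alpha$ is valid and some $\alpha$-admissible matching satisfies $u$ in $R(\alpha)$. Such a matching is also $\alpha u$-admissible.

**Step 1: $\pi$ and $\pi'$ are valid.** Let $u$ follow the prefix $\alpha$ in either TTC order. Execute the cycle of $u$ and all earlier cycles, and leave the other players on their own arms. An arm that is best in a set under $V$ or $V'$ is within $\tau$ of the best under $V'$. This matching is therefore $\alpha$-admissible and satisfies $u$.

**Step 2: extending a prefix.** Let $R=R(\alpha)$ be nonempty. Let each $i\in R$ point to a $V'$-best arm $s(i)\in R$, and fix a cycle $\Gamma$ of this map. If an $\alpha$-admissible matching satisfies no member of $\Gamma$ in $R$, then all members hold their own arms, and we can execute $\Gamma$. Hence any $\alpha$-admissible matching can be made to satisfy a member of $\Gamma$, while staying admissible and without changing the arm of a listed or satisfied player.

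**Step 3: exchanging two players.** Let $\alpha$ be valid, and suppose an $\alpha$-admissible matching satisfies distinct players $u,w$ in $R(\alpha)$. This matching is admissible for $\alpha u$, $\alpha w$, $\alpha uw$ and $\alpha wu$, and it shows that all four are valid.

The last two prefixes have the same remaining set. Apply Step 2 repeatedly to their common matching, each time appending the same satisfied player to both. We obtain valid complete orders $\alpha uw\beta$ and $\alpha wu\beta$ that are $\tau$-supported by a common matching.

**Step 4: one intermediate player suffices.** Suppose $\alpha u$ and $\alpha u'$ are valid. We claim that there is $w\in R(\alpha)$ such that one $\alpha$-admissible matching satisfies $u$ and $w$, and another satisfies $w$ and $u'$. Throughout this step, satisfaction is in $R(\alpha)$.

Take $\alpha$-admissible matchings $\mu$ satisfying $u$ and $\mu'$ satisfying $u'$. By Step 2, we may assume that $\mu'$ also satisfies a member of $\Gamma$. If some member of $\Gamma$ is satisfied by both matchings, take her as $w$.

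Otherwise, let $w\in\Gamma$ be satisfied by $\mu'$, and consider the $2$-regular bipartite multigraph $\mu+\mu'$. Every $i\in\Gamma$ has an unsatisfying edge in it, which by admissibility is $(i,i)$. For each $i\in\Gamma$, replace one such edge by $(i,s(i))$. Since $\Gamma$ is a cycle, the multigraph remains $2$-regular, so it splits into two perfect matchings.

Both matchings are $\alpha$-admissible, because admissibility is checked edge by edge. Both edges at $w$ now satisfy her. The satisfying edge $(u,\mu(u))$ was not removed, so the matching that contains it satisfies $u$ and $w$. The original $\mu'$ satisfies $w$ and $u'$. This proves the claim.

**Step 5: recursion.** We show that two valid complete orders with a common prefix $\alpha$ of length $N-m$ are joined by a chain with at most $3^m$ orders. The case $m=0$ is trivial.

For $m\ge1$, let the orders begin with $\alpha u$ and $\alpha u'$. If $u=u'$, use induction. Otherwise take $w$ from Step 4. If $w\notin\{u,u'\}$, Step 3 gives two linked pairs of valid orders,
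$$(\alpha uw\beta,\ \alpha wu\beta)\quad\text{and}\quad(\alpha wu'\beta',\ \alpha u'w\beta').$$
By induction, join the first order to $\alpha uw\beta$, join $\alpha wu\beta$ to $\alpha wu'\beta'$, and join $\alpha u'w\beta'$ to the second order. Each of these three pairs shares a prefix of length $N-m+1$. The concatenation is a chain with at most $3\cdot3^{m-1}$ orders. If $w\in\{u,u'\}$, one linked pair and two pieces suffice.

Taking $m=N$ and using Step 1 proves the lemma. ∎

## Appendix B. Proofs for the Regret Lower Bound

### B.1 Proof of Lemma 3

Fix a lottery whose matchings all support $\pi$. Say that $i$ *envies* $j$ if, with positive probability, she holds an arm strictly worse than arm $j$. Then $j$ precedes $i$ in $\pi$, so the envy graph has no cycle or loop. In particular, a player outside $G$ holds only listed arms or her own, and a player in $G$ holds only an arm of $I_1$ or her own.

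Suppose type $S$ lists $S'$. A player of $S$ is *short of $S'$* if, with positive probability, she holds an arm worse than all arms of $S'$. She then envies every member of $S'$. The type $S$ is short of $S'$ if one of its players is. We use four facts.

**(F1)** Two types that list each other cannot both be short of each other, since this would give an envy cycle.

**(F2)** For every set $H$ of players, $f(H,H^c)=f(H^c,H)$, since this holds for every matching.

**(F3)** Let $S,S'$ have size $K$ and list each other. Suppose that neither holds arms of a type it lists before the other, and that $S$ has no flow to or from a third type. Then $f(S,S')=f(S',S)=K$. Indeed, the two flows are equal by (F2), and a value below $K$ would contradict (F1).

**(F4)** Let $S_1,\dots,S_\ell$ be distinct types of size $K$, each listing the next, with $S_{\ell+1}=S_1$. Let the integer $m_k$ bound the total flow from $S_k$ to the types it lists before $S_{k+1}$. Then, for every $k$,
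$$f(S_k,S_{k+1})\ge K-(\ell-1)-\sum_{h=1}^\ell m_h.$$

*Proof of (F4).* By symmetry it suffices to treat $k=1$. Let $i\in S_1$ be short of $S_2$, and put $q_k=K-\sum_{h=2}^{k-1}(m_h+1)$. We claim that, for $2\le k\le\ell+1$, the first $q_k$ players of $S_k$ are reachable from $i$ by nonempty envy paths. This holds for $k=2$, and it is vacuous when $q_k\le0$.

For the inductive step, assume $q_{k+1}\ge1$. If one of the first $q_k$ players of $S_k$ is short of $S_{k+1}$, then all of $S_{k+1}$ is reachable. Otherwise these players hold total mass at least $q_k-m_k=q_{k+1}+1$ of the arms of $S_{k+1}$. Each arm has mass one, so one of them holds an arm numbered at least $q_{k+1}+1$ with positive probability. She envies the first $q_{k+1}$ players of $S_{k+1}$. This proves the claim.

By acyclicity, the number of $i$ within $S_1$ exceeds $q_{\ell+1}$. Thus at most $\sum_{h=2}^\ell(m_h+1)$ players of $S_1$ are short of $S_2$. The others always hold arms of $S_2$ or of better types, and the better types account for mass at most $m_1$. ∎

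Now fix a stage, and write $I=I_s$, $O=I_{s+1}$ and $r=r_s$. Apply (F2) to the union of $G$, the types $I_1,\dots,I_{s-1}$ and all earlier stages. It shows that the flows between $I$ and its upstream both equal $4K-r$. Applying (F2) to $I$ then gives
$$f(I,A)+f(I,Z)+f(I,B)=f(A,I)+f(Z,I)+f(B,I)\le r.\tag{4}$$

We first determine the state of $C$.

*Case $r=0$.* All flows in (4) vanish. By (F3) for $(A,C)$, we have $f(A,C)=K$. Hence $f(D_5,C)=0$.

*Case $r>3K$.* The types $A,Z,B$ have only $3K$ arms, so some player of $I$ holds her own arm with positive probability. By (F1), $f(A,I)=f(Z,I)=f(B,I)=K$. By (4), the three reverse flows also equal $K$. Thus $A$ and $B$ trade only with $I$. By (F3) for $(B',C)$, we have $f(B',C)=K$. Again $f(D_5,C)=0$.

*Case $K<r<2K$.* Since $r>K$, the type $I$ is short of $A$, and (F1) gives $f(A,I)=K$. By (4), $f(Z,I)\le r-K<K$. So $Z$ is short of $I$, and (F1) gives $f(I,B)=0$.

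By (F2) for $Z$, we have $f(I,Z)=f(Z,I)$. Equation (4) now reads $f(I,A)=K+f(B,I)$, which forces $f(I,A)=K$ and $f(B,I)=0$. By (F3) for $(B,B')$, we have $f(B,B')=K$. Hence $f(C,A)=f(C,B')=0$.

We next determine $r_{s+1}$. By (F2), as above,
$$r_{s+1}=4K-\sum_{k=1}^5f(P_k,O).$$

*Proof of part 1.* Here $f(D_5,D_6)=0$. Suppose that $f(D_k,D_{k+1})\le5-k$. Then (F4) for the pair $(P_k,D_k)$ gives $f(P_k,D_k)\ge K-(6-k)$. Consequently $f(P_k,O)\le6-k$, and $f(D_{k-1},D_k)\le6-k$ if $k\ge2$. Downward induction from $k=5$ gives
$$r_{s+1}\ge4K-15>3K.$$

*Proof of part 2.* Here (F4) applies to the cycle $C,D_1,\dots,D_5$ with all $m_h=0$. Every flow along this cycle is at least $K-5$, so $f(P_k,D_k)\le5$ for every $k$.

If $r_{s+1}>0$, then $O$ is short of every $P_k$. By (F1), no $P_k$ is short of $O$, so $f(P_k,O)\ge K-5$ for every $k$. These five flows sum to at least $105$, whereas $O$ has $104$ arms. Hence $r_{s+1}=0$. ∎

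### B.2 Proof of Lemma 4

Let the chain be $\pi_1,\dots,\pi_m$. Choose matchings $\mu_0,\dots,\mu_m$ such that $\mu_{k-1}$ and $\mu_k$ support $\pi_k$, with $r_1(\mu_0)=0$ and $r_1(\mu_m)=4K$. Interpolate linearly between consecutive matchings. This gives a continuous path of lotteries with $m$ linear pieces, and Lemma 3 applies at each of its points.

We claim that, for $1\le s\le n+1$, there are $2^{s-1}+1$ successive points of the path at which $r_s$ alternates between low and high. For $s=1$, take the endpoints. Given such points for $s$, the intermediate value theorem supplies a point with $r_s=3K/2$ between each consecutive pair. By Lemma 3, $r_{s+1}$ is high at the old points and low at the new ones. This proves the claim.

Thus $r_{n+1}$ makes $2^n$ successive moves in alternating directions. Each move contains part of a linear piece whose slope has that direction, and these pieces are distinct. Therefore $m\ge2^n$. ∎

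### B.3 Proof of Lemma 5

Let $u$ be the expected utility vector of $\lambda$. By Lemma 1, choose $\pi$ with $u_i\ge b_i^{U_\theta}(\pi)-\iota$ for all $i$. Let $\varphi_i$ be the probability that player $i$ violates the condition for supporting $\pi$ under $U_0$.

Take $i\notin G$, and suppose $b_i^{U_\theta}(\pi)$ is the value of her $\ell$-th class. If $\ell=\Lambda$, then $\varphi_i=0$. Otherwise,
$$\tfrac12\varphi_i\,\eta^{\Lambda-\ell-1}\le\tfrac12-u_i\le\tfrac12\eta^{\Lambda-\ell}+\iota\le\eta^{\Lambda-\ell},$$
so $\varphi_i\le2\eta$.

For $i\in G$, a violation means receiving utility zero. Hence
$$\tfrac12-|\theta|-\iota\le u_i\le\tfrac12+|\theta|-\tfrac12\varphi_i,$$
which gives $\varphi_i\le4|\theta|+2\iota\le2\eta$. A union bound proves part 1. Note that $2N\eta\le1/4$.

For part 2, first let $\theta>0$. Every $g\in G$ has $b_g^{U_\theta}(\pi)=1/2+\theta$, and she loses at least $\theta$ on any arm other than her own. She therefore leaves her own arm with probability at most $\iota/\theta\le1/(8K)$. With probability at least $1-\frac12-\frac14>0$, the drawn matching supports $\pi$ and keeps all $4K$ players of $G$ on their own arms. Such a matching has $r_1=4K$.

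Now let $\theta<0$, and consider the last player of $G\cup I_1$ in $\pi$.

If she belongs to $G$, then every matching supporting $\pi$ gives each player of $I_1$ an arm of $G$, which is her best type. Such a matching exists by part 1, and it has $r_1=0$.

If she belongs to $I_1$, then $b_g^{U_\theta}(\pi)=1/2$ for all $g\in G$. Each $g$ then holds an arm outside $I_1$ with probability at most $\iota/|\theta|\le1/(8K)$. The same union bound gives a supporting matching with $f(G,I_1)=4K$. By (F2), it has $r_1=0$. ∎

## Appendix C. Technical Lemmas

**Lemma 7** (subgaussian maximal inequality; Boucheron, Lugosi and Massart 2013, Section 2.5). If each entry $V(i,j)$ is the mean of $m$ independent 1-subgaussian samples with expectation $U(i,j)$, then
$$\mathbb E\|V-U\|\le\sqrt{2\ln(2N^2)/m}.$$

**Lemma 8** (divergence decomposition and Pinsker's inequality; Lattimore and Szepesvári 2020, Chapters 14–15, and Lin 2025 for several players). Run one policy for $t$ rounds in Gaussian markets $U$ and $U'$. Let $n_{ij}$ count the rounds in which player $i$ obtains arm $j$. The two laws of the history satisfy
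$$\mathrm{TV}(\mathbb P_U,\mathbb P_{U'})^2\le\frac14\sum_{i,j}\mathbb E_U[n_{ij}]\,\big(U(i,j)-U'(i,j)\big)^2.$$
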